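\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\textup{\textsc{Reg}}}
\newcommand{\Vcmp}{\mathcal{V}^{\mathrm{cmp}}}
\newcommand{\Vglb}{\mathcal{V}^{\mathrm{glb}}}
\newcommand{\Vone}{\mathcal{V}^{\mathrm{one}}}
\newcommand{\Rk}{\mathcal{R}_k}

\title{Exact Minimax Regret for Experts with Priced Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
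A \emph{pairwise probe} tells an online learner, before it acts, which of two experts will have the smaller loss. \citet{DGLR26} determined, up to constant factors, how much a budget of such probes reduces regret. We ask what happens when probes are sold, each adding a price $c$ to the regret. Without probes, the leading constant of the minimax regret has been found for up to five experts. With priced probes, the game can be solved for any number of them. For all $d$, $T$ and $c\le 1/d$, a learner who may buy as many comparisons as it likes has minimax regret exactly
\[
\E\max_{i\le d}N_i-cT,
\]
where $(N_1,\dots,N_d)$ are multinomial counts from $T$ trials, each cell having probability $c$. The identity extends to every class of comparator sequences. With at most one probe per round, wrong with probability $\delta$, the value for $c\le|1-2\delta|/4$ is $m_d\sqrt{cT/|1-2\delta|}$, up to an additive term that is polylogarithmic in $d$ and $T$. Here $m_d$ is the expected maximum of $d$ independent standard Gaussians. Finally, for a budget of $k$ probes with $k|1-2\delta|\gg\sqrt T$, we place the minimax regret between $(\ln d-4)/\eta$ and $(\ln d)/\eta$, where $(e^\eta-1)/\eta=1+k|1-2\delta|/T$.
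\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner selects an expert $x_t\in[d]=\{1,\dots,d\}$ in each of $T$ rounds and then sees a loss vector $f_t\in[0,1]^d$. It aims to keep small the regret
\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\min_{i\in[d]}\sum_{t=1}^T f_t(i).
\]
The minimax regret has order $\sqrt{T\ln d}$, but its actual value is hard to find. \citet{Cover65} solved the case $d=2$. The leading constants for $d=3,4,5$ each required a separate analysis \citep{ABG17,BEZ20,CD26}. For general $d$ the constant is given implicitly by a nonlinear partial differential equation \citep{DK20}.

A recent line of work lets the learner ask about $f_t$ before choosing $x_t$. \citet{BGIKM23} obtain regret $O(\ln d)$ from one comparison of two experts in every round. \citet{Russo24} obtain $O(T\ln d/k)$ from $k$ queries that name the best expert of the round. \citet{DGLR26}, whose results also cover online convex optimization, show that $k$ comparisons, each wrong with probability $\delta$, give regret $O(T\ln d/(k|1-2\delta|))$. They conclude that a comparison is as useful as a best-expert query.

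In these works the supply of probes is fixed beforehand. Yet the usual reason for limiting probes is that each one costs something, such as a human review or a call to an expensive predictor. This leads to our question:
\begin{center}
\emph{If the learner can buy probes at price $c$, when should it buy one,\\ and exactly how much regret, payments included, can it guarantee?}
\end{center}
One might expect this to be harder than the classical problem, which it contains when $c$ is large. We show that it becomes much easier once probes are affordable.

\subsection{Our Model}

Throughout, $d\ge2$, the adversary fixes $f_1,\dots,f_T\in[0,1]^d$ in advance, and $L_t=\sum_{s\le t}f_s$. The probes are those of \citet{DGLR26}.

\begin{definition}[Probes]
A \emph{noiseless probe} of a nonempty set $P\subseteq[d]$ in round $t$ returns a minimizer of $f_t$ on $P$. It is \emph{pairwise} if $|P|=2$ and \emph{global} if $P=[d]$. A \emph{$\delta$-noisy} pairwise probe returns a maximizer instead, independently with probability $\delta$. Ties are resolved uniformly at random.
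\end{definition}

We write $\gamma=|1-2\delta|$ and assume $\gamma>0$. Except in Appendix~\ref{app:unknown}, the learner knows $\delta$. By reversing the answers if necessary, we may then take $\delta<1/2$.

\paragraph{Protocol.} In each round the learner first issues its probes, if any. It then plays any $x_t\in[d]$, whether probed or not, and observes all of $f_t$.

\paragraph{Priced regret.} For a nonempty class $\Pi\subseteq[d]^T$ of comparator sequences, the \emph{priced regret} is
\[
\E\Big[\sum_{t=1}^T f_t(x_t)+\text{total paid for probes}\Big]-\min_{\pi\in\Pi}\sum_{t=1}^T f_t(\pi_t).
\]
Unless stated otherwise, $\Pi$ consists of the $d$ constant sequences. The \emph{value} of a game is the infimum over learners of the supremum of this quantity over loss sequences. When every probe costs $c>0$, we denote the value by
\begin{itemize}
\item $\Vcmp$, if any number of adaptively chosen noiseless pairwise probes is allowed in a round;
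\item $\Vglb$, if one global probe is allowed in a round;
\item $\Vone$, if one $\delta$-noisy pairwise probe is allowed in a round.
\end{itemize}
Finally, $\Rk$ is the minimax regret in the model of \citet{DGLR26}, where the learner gets one free $\delta$-noisy pairwise probe in each of at most $k\le T$ adaptively chosen rounds.

\subsection{Our Results and Technical Challenges}

\paragraph{An exact solution.} Let $c\le1/d$. Throw $T$ independent balls, each landing in any given bin $i\in[d]$ with probability $c$ and missing all bins otherwise. Let $N_i$ be the load of bin $i$. Theorem~\ref{thm:exact} states that
\begin{equation}\label{eq:exact}
\Vcmp=\E\max_i N_i-cT,\qquad \Vglb=cT-\E\min_i N_i .
\end{equation}
These are equalities for every $d$ and $T$, against arbitrary losses in $[0,1]$, and they extend to every class $\Pi$. The optimal learner simulates the remaining rounds at random, and pays to compare the experts that finish the simulation nearly tied for first place.

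\paragraph{One noisy probe per round.} Let $m_d=\E\max_iG_i$ for a standard Gaussian vector $G\in\R^d$. Theorem~\ref{thm:one} shows that, for all $c\le\gamma/4$,
\begin{equation}\label{eq:one}
\Vone=m_d\sqrt{\frac{cT}{\gamma}}\;\pm\;O\Big(\ln d\,\ln T+\frac{\ln(dT)}{\gamma}\Big).
\end{equation}
This range of prices does not shrink with $d$. It is also half of the meaningful range: an answer is within total variation distance $\gamma/2$ of a fair coin, so probes are useless once $c\ge\gamma/2$. The difficulty here is that one unreliable comparison has to replace a whole tournament, without distorting the probabilities with which the experts are played. The leading term remains achievable when $\delta$ is unknown (Proposition~\ref{prop:unknown}).

For $\delta=0$ and fixed $d$ and $c\le\min\{1/d,1/4\}$, all three values are $(m_d+o(1))\sqrt{cT}$. So, at equal prices, one comparison per round matches a best-expert query \emph{in the leading constant}, for every number of experts.

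\paragraph{The sharp constant for a budget.} Let $\eta>0$ solve $(e^\eta-1)/\eta=1+\gamma k/T$, so that $1/\eta=T/(2\gamma k)+O(1)$. Theorem~\ref{thm:budget} gives
\begin{equation}\label{eq:budget}
\frac{\ln d-4}{\eta}\le\Rk\le\frac{\ln d}{\eta}.
\end{equation}
The upper bound always holds. The lower bound holds once $\gamma k/\sqrt T$ is large enough in terms of $d$. The coefficient of $T\ln d/(\gamma k)$ for sublinear budgets and many experts is therefore $1/2$. The bounds of \citet{DGLR26} have coefficients $25$ and $1/4000$, the latter only for $k=O(T\ln^{3/2}d/d)$. For $k=T$ and $\delta=0$, the setting of \citet{BGIKM23}, the regret for large $T$ is $(0.7959\ldots)\ln d-O(1)$.

\subsection{On Prices and Budgets}

The following intuition explains why a price simplifies the game. Without probes, the adversary has to decide which experts to set against each other, and the best decision depends on their current standings. With probes, a pair that disagrees too often becomes profitable to compare, so the price caps the rate of disagreement of every pair. When the cap is low, an i.i.d.\ adversary can reach it for all pairs at once, and nothing is left to decide.

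It is tempting to treat a budget as the Lagrangian dual of a price, since $\Rk\ge\Vone-ck$ for every $c$. Our results show that this duality has a gap. Fix $\delta$ and a large $d$, take $k=T^\alpha$ with $1/2<\alpha<1$, and let $T\to\infty$. By \eqref{eq:one}, the best choice of $c$ gives
\[
\big(m_d^2+o(1)\big)\frac{T}{4\gamma k}=\Big(\ln d-\tfrac12\ln\ln d+O(1)\Big)\frac{T}{2\gamma k},
\]
whereas \eqref{eq:budget} has no $\ln\ln d$ term. Our adversary for \eqref{eq:budget} is accordingly not i.i.d. It stops at a favorable moment, and it paces itself so that the learner gains nothing by timing its probes.

\section{Related Work}

\paragraph{Probes.} The three papers on probes cited above are the closest to ours. Playing the better of two samples from exponential weights is due to \citet{BGIKM23}. \citet{DGLR26} combine this idea with noise and with the random probing times of \citet{Russo24}. Our upper bound in \eqref{eq:budget} is a sharper analysis of that algorithm, and our lower bound in \eqref{eq:one} uses the Bernoulli instances of \citet{DGLR26}. Charging for information goes back at least to \citet{Weitzman79}. In online learning, \citet{BCKP21} charge for hints correlated with the loss vector on the Euclidean ball. \citet{NZ20} use costly abstention to bring the learner's loss below the mix loss, as probes do in Section~\ref{sec:budget}. We know of no earlier exact minimax value for the experts problem with probes.

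\paragraph{Exact minimax strategies.} For binary prediction, the minimax regret against a class of sequences is its Rademacher average \citep{Cover65,CFHHSW97}; see \citet{RS16} for an exposition and a multiclass version. Theorem~\ref{thm:exact} recovers the binary identity at $d=2$ and $c=1/2$. Simulating the future at random is a known technique \citep{AWY08,RSS12}. It gives exact solutions for all $d$ when the loss of the best expert is capped \citep{AWY08}, or when the adversary is confined to basis vectors \citep{LS14}, and multinomial walks govern those games too. Our adversary is unrestricted. What is new is that probes pay exactly for its additional freedom.

\paragraph{Perturbed leaders.} Both of our priced algorithms follow a perturbed leader \citep{KV05}. We borrow the term \emph{lead pack} from \citet{DLN13}, who use such a set to count switches. \citet{KKW20} study the Gaussian potential of Section~\ref{sec:one} without probes. There it gives upper and lower bounds whose leading terms agree only for $d=2$.

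\section{Main Algorithm and Regret Guarantees}\label{sec:exact}

Both identities in \eqref{eq:exact} come from a single statement about a family of price lists.

\begin{definition}[Fair prices]
Let $Z\in\{0,1\}^d$ have an exchangeable law $\nu$, and let $\xi=\E Z(1)$. The \emph{fair price} of a probe of $C$ experts is
\[
\kappa(C)=\xi-\E\min_{i\le C}Z(i).
\]
In the \emph{$\nu$-game}, the learner issues one noiseless probe of a set $P_t$ in each round and pays $\kappa(|P_t|)$. Since $\kappa(1)=0$, probing a singleton amounts to not probing.
\end{definition}

The law $\nu$ only sets the prices. It places no restriction on the losses.

\begin{algorithm}[h]
\caption{Probe the Lead Pack}\label{alg:pack}
\For{$t=1,\dots,T$}{
Draw fresh independent $Z_{t+1},\dots,Z_T\sim\nu$ and $U\sim\mathrm{Unif}[0,1]$\;
For $i\in[d]$, with $\min\emptyset=\infty$, set
$\displaystyle y_i=\min_{\pi\in\Pi:\,\pi_t=i}\Big(\sum_{s<t}f_s(\pi_s)+\sum_{s>t}Z_s(\pi_s)\Big)$\;
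Probe $P_t=\{i: y_i\le\min_jy_j+U\}$ and play the answer\;
}
\end{algorithm}

\begin{theorem}\label{thm:fair}
For every exchangeable $\nu$, every $T$ and every $\Pi$, the value of the $\nu$-game is
\[
\xi T-\E\min_{\pi\in\Pi}\sum_{t=1}^TZ_t(\pi_t),
\]
where $Z_1,\dots,Z_T$ are i.i.d.\ with law $\nu$. Algorithm~\ref{alg:pack} attains this value, and its priced regret equals the value on every binary loss sequence.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $0<c\le1/d$. Let $J_1,\dots,J_T\in\{0,1,\dots,d\}$ be i.i.d.\ with $\P[J_t=i]=c$ for each $i\in[d]$, and put $N(\pi)=|\{t:J_t=\pi_t\}|$. For every $T$ and every $\Pi$,
\[
\Vcmp=\E\max_{\pi\in\Pi}N(\pi)-cT,\qquad \Vglb=cT-\E\min_{\pi\in\Pi}N(\pi).
\]
\end{theorem}

For constant comparators, the optimal learners in Theorem~\ref{thm:exact} need one multinomial sample and $O(d)$ further operations per round. For sequences with a bounded number of switches, $y$ can be computed by dynamic programming.

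\subsection{The loss of the lead pack}

We write $\min y$ for the smallest coordinate of a vector $y$.

\begin{lemma}\label{lem:pack}
Let $y\in(\R\cup\{\infty\})^d$ have a finite coordinate, let $U\sim\mathrm{Unif}[0,1]$, and let $P=\{i:y_i\le\min y+U\}$. For every $f\in[0,1]^d$,
\[
\E\min_{i\in P}f(i)\le\min(y+f)-\min y,
\]
with equality if $f\in\{0,1\}^d$.
\end{lemma}
\begin{proof}
Shift $y$ so that $\min y=0$, and let $j$ minimize $y_j+f(j)$. Then $\min_{i\in P}f(i)\le f(j)+\ind{j\notin P}$ and $\P[j\notin P]\le y_j$, which gives the inequality.

For binary $f$, let $a=\min\{y_i:f(i)=0\}\in[0,\infty]$. The left side is $\P[U<a]=\min\{a,1\}$. If $a=0$, the right side is $0$. If $a>0$, some $i$ has $y_i=0$ and $f(i)=1$, so the right side is again $\min\{a,1\}$.
\end{proof}

\subsection{Proving the regret bound}

We apply Lemma~\ref{lem:pack} twice. Its inequality bounds the loss, and its equality case computes the price.

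\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Define
\[
\Psi_t=\E\min_{\pi\in\Pi}\Big(\sum_{s\le t}f_s(\pi_s)+\sum_{s>t}Z_s(\pi_s)\Big).
\]
Let $y$ be the vector formed in round $t$, and let $Z_t\sim\nu$ be independent of $(y,U)$. Grouping comparators by $\pi_t$ gives $\Psi_t=\E\min(y+f_t)$ and $\Psi_{t-1}=\E\min(y+Z_t)$. By Lemma~\ref{lem:pack} and exchangeability,
\begin{align*}
\E f_t(x_t)&=\E\min_{i\in P_t}f_t(i)\le\Psi_t-\E\min y,\\
\E\,\kappa(|P_t|)&=\xi-\E\min_{i\in P_t}Z_t(i)=\xi-\Psi_{t-1}+\E\min y .
\end{align*}
The expected cost of round $t$ is thus at most $\xi+\Psi_t-\Psi_{t-1}$, with equality for binary $f_t$. Since $\Psi_T$ is the loss of the best comparator, summing over $t$ bounds the priced regret by $\xi T-\Psi_0$, with equality on binary sequences. Lemma~\ref{lem:lb-fair} gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
First take $Z(i)=1-\ind{J_1=i}$. Then $\xi=1-c$ and $\kappa(C)=c(C-1)$. This is the cost of finding the best of $C$ experts with $C-1$ comparisons, so Theorem~\ref{thm:fair} gives
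\[
\Vcmp\le(1-c)T-\E\min_{\pi}\big(T-N(\pi)\big)=\E\max_\pi N(\pi)-cT .
\]
Adaptive comparisons are more flexible than one probe of a set, so the reverse inequality needs its own argument. It is Lemma~\ref{lem:lb-cmp}.

Now take $Z(i)=\ind{J_1=i}$. Then $\xi=c$, and $\kappa(C)=c$ for all $C\ge2$. The $\nu$-game offers the global probe at price $c$. Conversely, Algorithm~\ref{alg:pack} can only improve if it issues a global probe whenever $|P_t|\ge2$. Hence $\Vglb$ equals the value of this $\nu$-game, which is $cT-\E\min_\pi N(\pi)$.
\end{proof}

For constant comparators and fixed $c$ and $d$, the vector $((N_i-cT)/\sqrt T)_{i\le d}$ is bounded in $L^2$ and converges in law to a centered Gaussian with covariance $cI-c^2\mathbf 1\mathbf 1^\top$. Adding one independent centered Gaussian of variance $c^2$ to all coordinates makes the covariance $cI$, and does not change the expected maximum or minimum. Both values in \eqref{eq:exact} are therefore $(m_d+o(1))\sqrt{cT}$.

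\section{One Noisy Probe per Round}\label{sec:one}

From now on the comparators are the constant sequences.

\begin{theorem}\label{thm:one}
For all $d\ge2$, $T\ge1$ and $0<c\le\gamma/4$, with an absolute implied constant,
\[
\Big|\Vone-m_d\sqrt{cT/\gamma}\Big|=O\Big(\ln d\,\ln T+\frac{\ln(dT)}{\gamma}\Big).
\]
Algorithm~\ref{alg:gauss} achieves the upper bound, which holds for all $c\le\gamma$.
\end{theorem}

Set
\[
\lambda=\frac c\gamma,\qquad R=\sqrt{2\ln(2dT)},\qquad s=\frac{4(R+2)}{\gamma},\qquad\sigma_t=\sqrt{s^2+\lambda(T-t)} .
\]
In round $t$, consider $y=L_{t-1}-\sigma_tG$, where $G$ is a standard Gaussian vector. Let $r$ be the almost surely unique index of the smallest coordinate of $y$. Define $a_{ii}=0$ and, for $i\ne j$,
\begin{equation}\label{eq:weights}
\begin{gathered}
q_i=\P[r=i],\qquad a_{ij}=\E\big[\ind{r=i,\ \|G\|_\infty\le R}\,(1-y_j+y_i)_+\big],\\
u_i=q_i-\sum_j\frac{(1+\gamma)a_{ij}+(1-\gamma)a_{ji}}{2\gamma}.
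\end{gathered}
\end{equation}
Apart from the truncation, $a_{ij}$ is the probability that $i$ leads and $j$ is in the lead pack. The algorithm probes this pair $1/\gamma$ times more often, to make up for the noise. The weights $u_i$ cancel the resulting bias.

\begin{algorithm}[h]
\caption{Gaussian Leader with One Noisy Probe}\label{alg:gauss}
\For{$t=1,\dots,T$}{
Compute the weights \eqref{eq:weights} and take exactly one of the following actions:\\
\quad for each $i$, with probability $u_i$, play $i$ without probing\;
\quad for each ordered pair $i\ne j$, with probability $a_{ij}/\gamma$, probe $\{i,j\}$ and play the answer\;
}
\end{algorithm}

The analysis uses the potential $\Phi_\sigma(L)=\E\min(L-\sigma G)$. In the next three lemmas we fix a round $t$ and write $\sigma=\sigma_t$.

\subsection{The algorithm is well defined}

\begin{lemma}\label{lem:valid}
The numbers $u_i$ and $a_{ij}/\gamma$ are nonnegative and sum to one.
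\end{lemma}
\begin{proof}
They sum to $\sum_iq_i=1$ by \eqref{eq:weights}. For $u_i\ge0$, it suffices to prove $\sum_j(a_{ij}+a_{ji})\le\gamma q_i$. Let
\[
b_i=\P[r\ne i,\ y_i\le y_r+1,\ G_i\le R].
\]
Clearly $\sum_ja_{ji}\le b_i$.

Next, $a_{ij}$ is at most the probability of $\{r=i,\ y_j\le y_i+1,\ \|G\|_\infty\le R\}$. Exchanging $y_i$ and $y_j$ is a volume-preserving affine map of $G$. On this event it lowers $G_i$ and raises $G_j$, each by at most $1/\sigma$. It therefore maps the event into $\{r=j,\ y_i\le y_j+1,\ G_i\le R\}$, and it reduces the Gaussian density by a factor of at most $e^{2(R+1)/\sigma}\le e^{1/2}$. Summing over $j\neq i$ gives $\sum_ja_{ij}\le2b_i$.

Finally, condition on the coordinates of $G$ other than $G_i$. There is a threshold $\theta$ such that $r=i$ exactly when $G_i>\theta$. The event defining $b_i$ requires $\theta-1/\sigma\le G_i\le\min\{\theta,R\}$, so it is empty unless $\theta\le R+1$. The standard Gaussian hazard rate at $z$ is at most $z_++1$. Hence, for such $\theta$,
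\[
\P[\theta-1/\sigma\le G_i\le\theta]\le\big(e^{(R+2)/\sigma}-1\big)\P[G_i>\theta].
\]
It follows that $b_i\le(e^{\gamma/4}-1)q_i\le\gamma q_i/3$, which completes the proof.
\end{proof}

\subsection{The loss and the payments}

\begin{lemma}\label{lem:loss}
$\E f_t(x_t)\le\Phi_{\sigma_t}(L_t)-\Phi_{\sigma_t}(L_{t-1})+1/T$.
\end{lemma}
\begin{proof}
Write $f=f_t$. Playing the answer to a probe of $\{i,j\}$ has expected loss $\frac12(f(i)+f(j))-\frac\gamma2|f(i)-f(j)|$. Substituting \eqref{eq:weights},
\begin{equation}\label{eq:loss}
\begin{aligned}
\E f(x_t)&=\sum_iq_if(i)+\sum_{i,j}a_{ij}\,\frac{f(j)-f(i)-|f(i)-f(j)|}{2}\\
&=\sum_iq_if(i)-\sum_{i,j}a_{ij}\,\big(f(i)-f(j)\big)_+ .
\end{aligned}
\end{equation}
Let $P$ be the lead pack of $y$, as in Lemma~\ref{lem:pack}. Then $\P[j\in P\mid G]=(1-y_j+y_r)_+$, and
\[
\min_{j\in P}f(j)\ge f(r)-\ind{\|G\|_\infty\le R}\sum_{j\in P}\big(f(r)-f(j)\big)_+-\ind{\|G\|_\infty>R}.
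\]
The expectation of the right side is \eqref{eq:loss} minus $\P[\|G\|_\infty>R]$, and this probability is at most $2de^{-R^2/2}=1/T$. By Lemma~\ref{lem:pack}, the expectation of the left side is at most $\Phi_\sigma(L_t)-\Phi_\sigma(L_{t-1})$.
\end{proof}

\begin{lemma}\label{lem:pay}
If $\lambda\le1$, the expected payment in round $t$ is at most
\[
\Phi_{\sigma_t}(L_{t-1})-\Phi_{\sigma_{t-1}}(L_{t-1})+O\big(\lambda\ln d/\sigma_t^2\big).
\]
\end{lemma}
\begin{proof}
The expected payment is $\lambda A$, where $A=\sum_{i,j}a_{ij}$. If $r\ne j$, then $(1-y_j+y_r)_+$ is the measure of the set of $v\in[0,1]$ for which $j$ is the leader of $y-ve_j$. Lowering $y_j$ by $v$ shifts $G_j$ by $v/\sigma$. The Gaussian change of measure therefore gives
\[
A\le\sum_j\int_0^1\big(\P[j\text{ leads }y-ve_j]-q_j\big)\,dv
=\int_0^1\E\Big[e^{vG_r/\sigma-v^2/(2\sigma^2)}-1\Big]dv .
\]
Let $M=\|G\|_\infty$. Using $e^x-1\le x+x^2e^{|x|}/2$,
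\[
A\le\frac{\E G_r}{2\sigma}+\frac{\E[M^2e^{M/\sigma}]}{6\sigma^2}=\frac{\E G_r}{2\sigma}+O\Big(\frac{\ln d}{\sigma^2}\Big).
\]
The last step holds because $\sigma\ge\sqrt{2\ln(2d)}$ and $\P[M>\sqrt{2\ln(2d)}+z]\le e^{-z^2/2}$ for $z\ge0$.

Put $\Delta=\sigma_{t-1}-\sigma_t$. Then $\lambda=2\sigma\Delta+\Delta^2$, so $\Delta\le\lambda/(2\sigma)$. Since $\E G_r\le m_d\le\sigma$, we obtain
\[
\lambda A\le\Delta\,\E G_r+O(\lambda\ln d/\sigma^2).
\]
Evaluating the minimum in $\Phi_{\sigma_{t-1}}(L_{t-1})$ at the index $r$ shows that $\Phi_{\sigma_{t-1}}(L_{t-1})\le\Phi_{\sigma_t}(L_{t-1})-\Delta\,\E G_r$. The claim follows.
\end{proof}

\subsection{Proving the regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Add Lemmas~\ref{lem:loss} and~\ref{lem:pay} over all rounds. The potentials telescope, and $\sum_t\lambda/\sigma_t^2\le2+\ln T$. The expected total of losses and payments is thus at most
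\[
\Phi_{\sigma_T}(L_T)-\Phi_{\sigma_0}(0)+O\big((1+\ln T)\ln d\big).
\]
By Jensen's inequality, $\Phi_{\sigma_T}(L_T)\le\min L_T$. Moreover, $-\Phi_{\sigma_0}(0)=m_d\sigma_0\le m_d\sqrt{\lambda T}+m_ds$, and $m_ds=O(\ln(dT)/\gamma)$. This proves the upper bound. The lower bound is Lemma~\ref{lem:lb-one}.
\end{proof}

\section{Returning to a Budget}\label{sec:budget}

Let $p=\gamma k/T\in(0,1]$, and let $\eta>0$ be the unique solution of $(e^\eta-1)/\eta=1+p$. We use the algorithm of \citet{DGLR26} with the fixed learning rate $\eta$ and without its meta-learner. It selects $k$ probing rounds uniformly at random and maintains the distribution $w_t(i)\propto e^{-\eta L_{t-1}(i)}$. In a probing round it compares two independent samples from $w_t$ and plays the answer. In any other round it plays one sample from $w_t$.

\begin{theorem}\label{thm:budget}
This algorithm has expected regret at most $(\ln d)/\eta$. Conversely, for every $d$ there is a constant $A_d$ such that $\Rk\ge(\ln d-4)/\eta$ whenever $\gamma k\ge A_d\sqrt T$.
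\end{theorem}
\begin{proof}
We prove the upper bound here and the lower bound in Appendix~\ref{app:budget}. The mix loss $M_t(f)=-\frac1\eta\ln\sum_iw_t(i)e^{-\eta f(i)}$ telescopes to $\sum_tM_t(f_t)\le\min L_T+(\ln d)/\eta$. It therefore suffices to show that $\E f_t(x_t)\le M_t(f_t)$.

Fix $v\in[0,1]$, and let $z$ be the $w_t$-mass of $\{i:f_t(i)>v\}$. Then
\[
\P[f_t(x_t)>v]=\Big(1-\frac kT\Big)z+\frac kT\Big((1-\delta)z^2+\delta(2z-z^2)\Big)=z-pz(1-z).
\]
With $\beta=1-e^{-\eta}$ and $\omega_C=\beta^C/(C\eta)$, we have
\[
M_t(\ind{f_t>v})=-\frac1\eta\ln(1-\beta z)=\sum_{C\ge1}\omega_Cz^C .
\]
Here $\sum_C\omega_C=1$ and $\sum_CC\omega_C=(e^\eta-1)/\eta=1+p$. Since $z^C\ge z-(C-1)z(1-z)$ for every integer $C\ge1$, the series is at least $z-pz(1-z)$. Integrating over $v$ and using the concavity of $M_t$,
\[
\E f_t(x_t)\le\int_0^1M_t(\ind{f_t>v})\,dv\le M_t(f_t).\qedhere
\]
\end{proof}

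\section{Concluding Remarks}

Once comparisons can be bought at a moderate price, the experts problem has an explicit solution for every number of experts. The solution is exact for noiseless comparisons with $c\le1/d$. For one noisy comparison per round with $c\le\gamma/4$, it is accurate to an additive term that is polylogarithmic in $d$ and $T$.

Several questions remain. As $c$ rises from $\gamma/4$ to $\gamma/2$, the game turns into the classical one, and we have not located the price at which \eqref{eq:one} stops holding. For a budget, \eqref{eq:budget} leaves open the exact constant for small $d$. Its upper bound also uses the value of $\delta$, and our threshold $A_d$ is very large. Finally, the equality in Lemma~\ref{lem:pack} relies on binary losses, so exact values for general convex losses will need a different argument.

\appendix

\section{Lower Bounds}

Each loss sequence below is random but independent of the learner. The worst fixed sequence therefore forces at least the expected regret that we compute. We condition throughout on the learner's random seed.

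\subsection{Priced probes}

\begin{lemma}\label{lem:lb-fair}
The value of the $\nu$-game is at least $\xi T-\E\min_{\pi\in\Pi}\sum_tZ_t(\pi_t)$.
\end{lemma}
\begin{proof}
Let $f_t=Z_t$ be i.i.d.\ with law $\nu$. Fix the past, and let $\hat y$ be the answer to the probe of $P=P_t$. The law of $(Z_t,\hat y)$ is invariant under permutations of $P$. Hence $\E[Z_t(\hat y)\mid\hat y]=\xi-\kappa(|P|)$, and $\E[Z_t(x)\mid\hat y]=\xi$ for $x\notin P$. For $x\in P$ we have $Z_t(x)\ge Z_t(\hat y)$. Whatever the learner plays, its expected loss plus payment in the round is at least $\xi$.
\end{proof}

With repeated comparisons, random tie-breaking would reveal which experts are tied. The next proof removes ties by means of a hidden ranking.

\begin{lemma}\label{lem:lb-cmp}
In the setting of Theorem~\ref{thm:exact}, $\Vcmp\ge\E\max_{\pi\in\Pi}N(\pi)-cT$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1)$. In each round, independently draw a uniform permutation $\rho$ of $[d]$ and a bit $B\sim\mathrm{Bernoulli}(cd)$. Put
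\[
Z(i)=1-B\,\ind{\rho(i)=1},\qquad f(i)=(1-\varepsilon)Z(i)+\varepsilon\rho(i)/d .
\]
Then $Z$ has the law of $(1-\ind{J_1=i})_{i\le d}$. Also, $f(i)<f(j)$ exactly when $\rho(i)<\rho(j)$, so the answers depend on $\rho$ alone.

Given the past, the learner's behavior in the round is a decision tree. Consider a leaf at which it has made $m$ comparisons and plays $x$. Let $S$ be the connected component of $x$ in the graph of compared pairs, so that $|S|\le m+1$. Whether this leaf is reached depends only on the relative order of $\rho$ within $S$ and its relative order within $[d]\setminus S$. These two orders are jointly independent of the set $\rho(S)$. Therefore
\[
\P[\rho(x)=1\mid\text{leaf}]\le\P[1\in\rho(S)]=\frac{|S|}{d}\le\frac{m+1}{d},
\]
and so $\E[Z(x)\mid\text{leaf}]+cm\ge1-c$.

Measured on the vectors $Z$, the expected priced regret is thus at least $(1-c)T-\E\min_\pi(T-N(\pi))$. Measuring it on the vectors $f$ changes it by at most $2\varepsilon T$. Now let $\varepsilon\to0$.
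\end{proof}

\begin{lemma}\label{lem:lb-one}
If $c\le\gamma/4$, then $\Vone\ge m_d\sqrt{cT/\gamma}-O(\ln(dT))$.
\end{lemma}
\begin{proof}
Choose $\xi$ with $\xi(1-\xi)=c/\gamma$, and let all losses be independent $\mathrm{Bernoulli}(\xi)$ variables. Given the answer to a probe of two distinct experts, the returned expert has mean loss $\xi-\gamma\xi(1-\xi)=\xi-c$. The other probed expert has mean loss $\xi+c$, and every remaining expert has mean loss $\xi$. So each round costs at least $\xi$ in expectation, with or without a probe, and
\[
\Vone\ge\E\max_i\big(\xi T-L_T(i)\big).
\]

We use the following consequence of the strong approximation theorem of \citet{Sak84}. There is an absolute constant $a>0$ such that any sum $X$ of $T$ independent centered variables in $[-1,1]$ can be coupled with a centered Gaussian $Y$ of the same variance so that $\E e^{a|X-Y|}\le1+T$. Apply this independently to each $X_i=\xi T-L_T(i)$. By Jensen's inequality, $\E\max_i|X_i-Y_i|\le a^{-1}\ln(d(1+T))$. Since $\E\max_iY_i=m_d\sqrt{cT/\gamma}$, the lemma follows.
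\end{proof}

\subsection{A budget of probes}\label{app:budget}

In this subsection $J_1,J_2,\dots$ are i.i.d.\ and uniform on $[d]$. Let
\[
X_m(i)=|\{l\le m:J_l=i\}|,\qquad D_m=\max_iX_m(i)-m/d\ \ge0 .
\]
Wald's second identity, applied to each coordinate, gives
\begin{equation}\label{eq:wald}
\E D_\tau^2\le\sum_i\E\big(X_\tau(i)-\tau/d\big)^2\le\E\tau
\end{equation}
for every integrable stopping time $\tau$ of this walk.

The first lemma turns a stopping rule into an adversary. The adversary spreads the \emph{expected} number of remaining steps evenly over the remaining rounds. Its rate of activity is then a supermartingale, so no choice of probing times finds it more active, on average, than it is at the start.

\begin{lemma}\label{lem:pace}
Let $n\ge1$ be an integer, let $\tau\le n$ be a stopping time, and let $\varepsilon\in(0,1)$. If $T\ge2ne^{4/\varepsilon^2}$, then
\[
\Rk\ge(1-\varepsilon)\,\E D_\tau-\frac pd\,(\E\tau+\varepsilon n).
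\]
\end{lemma}
\begin{proof}
For $m\le\tau$, let $h_m=\E[\tau\mid J_1,\dots,J_m]-m\in[0,n]$. Each round will be either active or inactive. Let $m_t$ be the number of active rounds before round $t$, put $s_t=T-t+1$, and define
\[
\alpha_t=\frac{h_{m_t}+\varepsilon n}{s_t}\quad\text{if $m_t<\tau$ and $s_t\ge2n$},\qquad\alpha_t=0\quad\text{otherwise}.
\]
Then $\alpha_t\le1$. Round $t$ is active if $V_t<\alpha_t$, where the $V_t$ are i.i.d.\ uniform on $[0,1]$ and independent of the walk. In the $m$-th active round, expert $J_m$ has loss $0$ and all others have loss $1$. In an inactive round all losses are $1$. We call one minus a loss a \emph{gain}.

\smallskip\noindent\textbf{Step 1: the learner's gain.}
Let $\mathcal F_t$ be generated by everything that happens before round $t$. Given $\mathcal F_t$, a learner who does not probe has expected gain $\alpha_t/d$. If it probes, then for either answer and any expert $x$, the probability of receiving that answer while $x$ has gain $1$ is at most $(1-\delta)\alpha_t/d$. Its expected gain is therefore at most $2(1-\delta)\alpha_t/d=(1+\gamma)\alpha_t/d$. Let $Q$ be the set of probing rounds. Since $\E\sum_t\alpha_t=\E m_{T+1}$,
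\begin{equation}\label{eq:gain}
\E\,\Reg_T\ge\E D_{m_{T+1}}-\frac\gamma d\,\E\sum_{t\in Q}\alpha_t .
\end{equation}

\smallskip\noindent\textbf{Step 2: timing does not help.}
On the event $m<\tau$ we have $\E[h_{m+1}\mid J_1,\dots,J_m]=h_m-1$. So if $\alpha_t>0$, then
\[
\E[\alpha_{t+1}\mid\mathcal F_t]\le\frac{h_{m_t}-\alpha_t+\varepsilon n}{s_t-1}=\alpha_t .
\]
If $\alpha_t=0$, then $\alpha_{t+1}=0$. Thus $(\alpha_t)_{t\le T+1}$ is a nonnegative supermartingale. The time of the $j$-th probe, taken to be $T+1$ if there is none, is a stopping time for $(\mathcal F_t)$. Optional stopping for each $j\le k$ gives
\[
\E\sum_{t\in Q}\alpha_t\le k\alpha_1\le\frac kT(\E\tau+\varepsilon n).
\]

\smallskip\noindent\textbf{Step 3: the walk finishes.}
Let $K$ count the rounds with $s_t\ge2n$ and $V_t<\varepsilon n/s_t$. Every such round is active unless the walk has already stopped, so $K\ge n$ implies $m_{T+1}=\tau$. The variable $K$ is independent of the walk. It is a sum of independent indicators, with mean $\mu\ge\varepsilon n\ln(T/(2n))\ge4n/\varepsilon$. By Chebyshev's inequality, $\P[K<n]\le4/\mu\le\varepsilon$. Since $D_m\ge0$, we get $\E D_{m_{T+1}}\ge(1-\varepsilon)\E D_\tau$. Substituting this and Step 2 into \eqref{eq:gain} proves the lemma.
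\end{proof}

We stop the walk as soon as exponential weights places a constant share of its mass on one expert.

\begin{lemma}\label{lem:stop}
There is a stopping time $\tau$ with $\E\tau\le2d^2/p^2$ and $\E[D_\tau-p\tau/d]\ge(\ln d-3.9)/\eta$.
\end{lemma}
\begin{proof}
Let $b=e^\eta-1=(1+p)\eta$. From $1+p=(e^\eta-1)/\eta\le e^\eta$ we get $b\ge p$. From $p\le1$ we get $\eta<1.26$ and $b<2.52$. Define
\[
W_m=\sum_ie^{\eta X_m(i)},\qquad q_m(i)=\frac{e^{\eta X_m(i)}}{W_m},\qquad S_m=\sum_iq_m(i)^2\in[1/d,1].
\]
Let $\tau$ be the first $m\ge0$ with $\max_iq_m(i)\ge\theta$, where $\theta=1/(4(2+b))$. Note that $\ln(1/\theta)<2.9$.

Write $\E_m$ for expectation given $J_1,\dots,J_m$, and let $z=q_m(J_{m+1})$. Then
\[
S_{m+1}=\frac{S_m+(2b+b^2)z^2}{(1+bz)^2}\ge\big(S_m+(2b+b^2)z^2\big)(1-2bz).
\]
For $m<\tau$ we have $\sum_iq_m(i)^3\le\theta S_m$, and therefore
\[
\E_m[S_{m+1}-S_m]\ge\frac{b^2}{d}\Big(S_m-2(2+b)\sum_iq_m(i)^3\Big)\ge\frac{b^2}{2d}S_m .
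\]
Since $S_m\le1$, summing up to $\min\{\tau,n\}$ and letting $n\to\infty$ yields
\begin{equation}\label{eq:collision}
\frac{b^2}{2d}\,\E\sum_{m<\tau}S_m\le1 .
\end{equation}
In particular, $\E\tau\le2d^2/b^2\le2d^2/p^2$.

Next, $\ln W_{m+1}-\ln W_m=\ln(1+bz)\ge bz-b^2z^2/2$, and the right side has conditional mean $b/d-b^2S_m/(2d)$. The increments of $\ln W_m$ are bounded and $\tau$ is integrable, so \eqref{eq:collision} gives
\[
\E\ln W_\tau\ge\ln d+\frac bd\,\E\tau-1 .
\]
By the definition of $\tau$, we have $\eta D_\tau\ge\ln W_\tau+\ln\theta-\eta\tau/d$. Taking expectations and using $b-\eta=p\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:budget}]
Take $\tau$ from Lemma~\ref{lem:stop}. Let $n=\lceil(120d^2/p)^2\rceil$ and $\tau'=\min\{\tau,n\}$. By \eqref{eq:wald} and the Cauchy--Schwarz and Markov inequalities,
\[
\E D_\tau-\E D_{\tau'}\le\E\big[D_\tau\ind{\tau>n}\big]\le\frac{\E\tau}{\sqrt n}\le\frac1{60p}.
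\]
Also, $\E D_{\tau'}\le\sqrt n$ by \eqref{eq:wald}. The quantity $p(\sqrt n+pn/d)$ is bounded by a function of $d$ alone. We can therefore choose $\varepsilon$, depending only on $d$, with $\varepsilon(\sqrt n+pn/d)\le1/(30p)$.

The condition $T\ge2ne^{4/\varepsilon^2}$ then holds as soon as $p^2T=(\gamma k)^2/T$ exceeds a constant depending only on $d$. Lemma~\ref{lem:pace}, applied to $\tau'$, gives
\[
\Rk\ge\E\Big[D_\tau-\frac{p\tau}{d}\Big]-\frac1{20p}\ge\frac{\ln d-3.9}{\eta}-\frac{1}{20p}.
\]
Finally, $1+p=(e^\eta-1)/\eta\ge1+\eta/2$, so $1/(20p)\le0.1/\eta$.
\end{proof}

\section{Buying Probes of Unknown Quality}\label{app:unknown}

\begin{proposition}\label{prop:unknown}
There is a learner that uses at most one pairwise probe per round, is not told $\delta$, and has the following guarantee. For all fixed $d$, $\delta\in[0,1]$ and $0<c\le\gamma/4$, its priced regret is at most $m_d\sqrt{cT/\gamma}+O(T^{2/5}\sqrt{\ln T})$ as $T\to\infty$. The implied constant depends on $d$ and $\gamma$.
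\end{proposition}
\begin{proof}
Let $\rho=T^{-3/5}$ and $n=\lceil T^{1/5}\rceil$. The learner begins with a calibration phase. In each round of this phase it probes a uniformly random pair with probability $\rho$, but does not act on the answer. It plays exponential weights with a decreasing learning rate, and skips the update whenever $f_t$ is a constant vector. After $M$ nonconstant rounds, this has expected regret $O(\sqrt{M\ln d})$ \citep[Theorem~2.3]{CL06}.

Call a probe \emph{informative} if the two losses differ. In that case the feedback reveals whether the answer was correct. The phase ends after $n$ informative probes, or at time $T$. A nonconstant vector has at least $d-1$ unequal pairs, so its round yields an informative probe with probability at least $2\rho/d$. The number $M$ of nonconstant rounds in the phase therefore satisfies $\E M\le nd/(2\rho)$. The priced regret of the phase is at most $c\rho T+O(\sqrt{nd\ln d/\rho})=O(T^{2/5})$.

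Score each informative answer $+1$ if it was correct and $-1$ otherwise, and let $\hat g$ be the mean of the $n$ scores. Put $w=\sqrt{2\ln T/n}$ and $\gamma'=|\hat g|-w$. On the remaining rounds the learner runs Algorithm~\ref{alg:gauss} afresh with parameter $\gamma'$, reversing the answers if $\hat g<0$. If $\gamma'<c$, it plays arbitrarily without probing instead.

By Hoeffding's inequality, $|\hat g-(1-2\delta)|\le w$ except with probability $2/T$, and the exceptional event contributes $O(1)$ to the priced regret. Outside this event, and for large $T$, the sign of $\hat g$ is correct and $c\le\gamma-2w\le\gamma'\le\gamma$. Answers that are more reliable than assumed only lower the loss in \eqref{eq:loss}, and they do not affect the payments. The upper bound of Theorem~\ref{thm:one} thus applies with $\gamma'$, and gives $m_d\sqrt{cT/\gamma}+O(w\sqrt T)$. The regret over the whole horizon is at most the sum of the regrets of the two phases, and $w\sqrt T=O(T^{2/5}\sqrt{\ln T})$.
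\end{proof}

\end{document}
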